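# A Short Proof of Uniform Two-Grid Convergence for CF-UAMG

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the two-grid convergence theorem of Fan, Hu, Huang, and Xu for their unsmoothed aggregation method CF-UAMG. The theorem concerns symmetric positive definite M-matrices with nonnegative row sums. Its bound is independent of the matrix size when the strength threshold is fixed, the row lengths and diagonal dominance ratios are bounded, and the smoothing property holds uniformly. Earlier arguments approximate the error by a coarse vector and then convert that estimate into a residual bound. We instead keep only the edges that join points to their roots, and solve the residual equation on these edges exactly, with one division per nonroot point. Expanding one square then gives the approximation property, with the original hypotheses and the original constant.

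## 1. Introduction

Discretized elliptic equations lead to large sparse linear systems

$$
Ax=b,\qquad A\in\mathbb R^{n\times n}. \tag{1.1}
$$

Unsmoothed aggregation algebraic multigrid (UA-AMG) solves them by combining a smoother with a correction that is constant on groups of unknowns, called aggregates. Fan, Hu, Huang, and Xu [1] recently introduced CF-UAMG, in which the aggregates grow from roots supplied by a coarse/fine (C/F) splitting. Their main theorem [1, Theorem 4.5] applies to symmetric positive definite M-matrices with nonnegative row sums. It bounds the two-grid convergence factor by $\sqrt{1-\alpha/\beta}$, where $\alpha$ is the smoothing constant and the approximation constant $\beta$ is at most

$$
\beta_*=\frac{\eta\,(s-2+\theta)}{\theta}. \tag{1.2}
$$

Here $\theta$ is the strength threshold, $s$ bounds the number of nonzeros in a row, and $\eta$ bounds the diagonal dominance ratios.

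There are two established routes to such a bound. The classical theory of Brandt [2] and of Ruge and Stüben [3, 4], surveyed in [5], compares a vector with the interpolant of its values at the coarse points. Specialized to interpolation from the root alone, it gives the shortest earlier proof known to us. The local theory, developed for example by Napov and Notay [6] and by Xu, Zhang, and Zikatanov [7], assigns a quality constant to each aggregate and takes the worst one. The proof in [1] follows this second route, using weighted means and variances. Both routes first establish a *weak approximation property*, which says that every vector is close to the coarse space relative to its energy. A second argument turns this into a convergence estimate.

We note that this intermediate property can be bypassed. After coarse-grid correction, the residual sums to zero on each aggregate. The residual equation therefore stays solvable when each aggregate is cut off from the others and reduced to a star around its root, and on a star the solution can be written down. Cutting edges can only increase the energy of the solution, so the explicit solution bounds the error.

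The last principle is Rayleigh's monotonicity law for electrical networks [8], and we prove the case we need in one line. Comparing a matrix with one of its subgraphs is also the basis of Vaidya's support-graph preconditioners [9]. The work closest in method is that of Xu and Zikatanov [10] and of Hu, Wu, and Zikatanov [11], who construct a posteriori error bounds for graph Laplacians from flows on spanning trees. Our contribution is to observe that, on the stars of CF-UAMG, this comparison gives the a priori theorem of [1] directly.

Section 2 fixes the notation, and section 3 recalls the aggregation rule. Section 4 contains the complete proof. Section 5 compares it with the earlier proofs and examines the constant, and section 6 concludes.

## 2. Algebraic multigrid basics

Throughout, $A=(a_{ij})$ is a symmetric positive definite M-matrix with nonnegative row sums. Its off-diagonal entries are nonpositive, so it is weakly diagonally dominant:

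$$
a_{ii}\ge\sum_{j\ne i}|a_{ij}|\qquad\text{for all } i.
$$

By Gershgorin's theorem, every symmetric matrix with this property is positive semidefinite. This is the only outside result used in the convergence proof. We write $D=\operatorname{diag}(A)$ and $\|x\|_M^2=x^TMx$.

Let the aggregates $G_1,\dots,G_{n_c}$ partition $\{1,\dots,n\}$, and let the $k$th column of $P\in\mathbb R^{n\times n_c}$ be the indicator vector of $G_k$. If $S$ is the error propagation matrix of the smoother, the coarse-grid correction and the two-grid operator are

$$
T=I-P(P^TAP)^{-1}P^TA,\qquad E_{\mathrm{TG}}=ST.
$$

Multiplying out gives $P^TAT=0$. In particular, $Te$ is $A$-orthogonal to $e-Te\in\operatorname{range}(P)$. Hence, for every $e\in\mathbb R^n$,

$$
\sum_{i\in G_k}(ATe)_i=0\quad(1\le k\le n_c),\qquad \|Te\|_A\le\|e\|_A. \tag{2.1}
$$

## 3. C/F splitting-based aggregation

Fix $\theta\in(0,1]$. A point $i$ *strongly depends* on $j\ne i$ if

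$$
-a_{ij}\ge\theta\max_{k\ne i}|a_{ik}|>0.
$$

The aggregation algorithm of CF-UAMG [1, Algorithm 3.1] makes each C-point the root of an aggregate. Every other point is treated by the first applicable rule below.

- **Case 1:** It joins its most strongly connected C-point, if it strongly depends on that point.
- **Case 2:** It joins a non-C root on the same process, the strongest among those on which it strongly depends.
- **Case 3:** It becomes the root of a new aggregate.

Let $N$ be the set of nonroot points, and let $r(i)$ be the root of the aggregate containing $i\in N$. Whatever the splitting, the distribution over processes, and the order of the points, these rules ensure that

$$
w_i:=-a_{i,r(i)}\ \ge\ \theta\max_{k\ne i}|a_{ik}|\ >\ 0\qquad(i\in N). \tag{3.1}
$$

We need nothing else about the algorithm. If $N$ is empty, then $T=0$ and the method is exact, so we assume $N\ne\emptyset$. Then $n_c<n$ and $T\ne0$.

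## 4. Two-grid convergence of CF-UAMG

As in [1], we call $\alpha>0$ a *smoothing constant* and $\beta>0$ an *approximation constant* if, respectively,

$$
\|Se\|_A^2\le\|e\|_A^2-\alpha\|Ae\|_{D^{-1}}^2\qquad\text{for all } e, \tag{4.1}
$$

$$
\|Te\|_A^2\le\beta\,\|ATe\|_{D^{-1}}^2\qquad\text{for all } e. \tag{4.2}
$$

The two assumptions on the rows of $A$ are also those of [1]:

- **(A1)** Each row has at most $s$ nonzero entries, where $s\ge2$.
- **(A2)** Each row with a nonzero off-diagonal entry satisfies $a_{ii}\le\eta\sum_{j\ne i}|a_{ij}|$.

### 4.1. Approximation property

**Lemma 4.1.** *Let $A$ be a symmetric positive definite M-matrix with nonnegative row sums, with aggregates as in section 3. For $e\in\mathbb R^n$, put $z=Te$ and $f=Az$. Then*

$$
\|z\|_A^2\le\sum_{i\in N}\frac{f_i^2}{w_i}. \tag{4.3}
$$

*Proof.* For $i\in N$, let $v_i$ be the vector with entry $1$ at $i$, entry $-1$ at $r(i)$, and zeros elsewhere. The Laplacian of the stars,

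$$
B=\sum_{i\in N}w_i\,v_iv_i^T,
$$

is positive semidefinite. So is $A-B$. Indeed, each term of $B$ cancels a different symmetric pair of off-diagonal entries $-w_i$ of $A$ and lowers the two corresponding diagonal entries by $w_i$, which preserves weak diagonal dominance.

Set $y_i=f_i/w_i$ for $i\in N$ and $y_i=0$ at the roots. Then $By=\sum_{i\in N}f_iv_i=f$. The last equality holds because its two sides agree on $N$ and, by (2.1), both sum to zero on each aggregate. Therefore

$$
0\le(y-z)^TB(y-z)=y^Tf-2z^TAz+z^TBz\le y^Tf-z^TAz,
$$

which is (4.3). ∎

### 4.2. Uniform two-grid convergence

**Theorem 4.2 (Uniform two-grid convergence; [1, Theorems 4.4 and 4.5]).** *Let $A$ be a symmetric positive definite M-matrix with nonnegative row sums that satisfies (A1) and (A2). Then $\beta_*=\eta(s-2+\theta)/\theta$ is an approximation constant for CF-UAMG. If the smoother satisfies (4.1), then*

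$$
\|E_{\mathrm{TG}}\|_A\le\sqrt{1-\frac{\alpha}{\beta}} \tag{4.4}
$$

*for $\beta=\beta_*$ and for every other approximation constant $\beta$. In particular, suppose that $\theta$ is fixed and that $\eta\le\eta_0$, $s\le s_0$, and $\alpha\ge\alpha_0>0$, with $\eta_0,s_0,\alpha_0$ independent of $n$. Then $\|E_{\mathrm{TG}}\|_A\le q<1$ with $q$ independent of $n$.*

*Proof.* Besides $a_{i,r(i)}=-w_i$, a row $i\in N$ has at most $s-2$ nonzero off-diagonal entries. By (3.1), each has modulus at most $w_i/\theta$. Thus (A2) gives

$$
a_{ii}\le\eta\Big(w_i+(s-2)\frac{w_i}{\theta}\Big)=\beta_*w_i. \tag{4.5}
$$

The right-hand side of (4.3) is therefore at most $\beta_*\|f\|_{D^{-1}}^2$, which proves (4.2) with $\beta=\beta_*$.

For any approximation constant $\beta$, applying (4.1) to $Te$ gives

$$
\|STe\|_A^2\le\|Te\|_A^2-\alpha\|ATe\|_{D^{-1}}^2\le\Big(1-\frac\alpha\beta\Big)\|Te\|_A^2.
$$

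Since $T\neq0$, the factor $1-\alpha/\beta$ is nonnegative, and (4.4) follows from $\|Te\|_A\le\|e\|_A$. For the last assertion, take

$$
q=\sqrt{1-\frac{\alpha_0\,\theta}{\eta_0\,(s_0-2+\theta)}}.\qquad ∎
$$

Damped Jacobi, $S=I-\omega D^{-1}A$ with $0<\omega<1$, is the standard example of a smoother with a uniform constant. The matrix $2D-A$ is weakly diagonally dominant, so $\|D^{-1}Ae\|_A^2\le2\|Ae\|_{D^{-1}}^2$. Expanding $\|Se\|_A^2$ then gives (4.1) with $\alpha=2\omega(1-\omega)$, the value stated in [1].

## 5. Comparison and sharpness

### 5.1. Comparison with earlier proofs

The orthogonality relations (2.1), the row estimate (4.5), and the passage from (4.1)–(4.2) to (4.4) are shared with the earlier proofs, and we claim no novelty for them. The difference lies in how (4.2) is reached.

The classical route [3, 4], specialized to the present setting, has three stages.

1. Decompose $\|x\|_A^2$ into edge terms and row-sum terms.
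2. Introduce the interpolant $Qx$, equal on each aggregate to the value of $x$ at the root. Deduce the weak approximation property $\|x-Qx\|_D^2\le\beta_*\|x\|_A^2$.
3. For $z=Te$, write $\|z\|_A^2=(Az)^T(z-Qz)$, apply the Cauchy–Schwarz inequality with weights $D$ and $D^{-1}$, insert stage 2, and cancel $\|z\|_A$.

The proof in [1] has the same stages, with weighted means in place of root values. It also needs local energies, weighted variances and their minimization property, a quality constant for each aggregate, and a separate treatment of singletons.

Lemma 4.1 replaces these stages by an explicit solution of $By=f$ and one square. It constructs no coarse approximation of the error, proves no weak approximation property, and needs no conversion between the norms of $D$ and $D^{-1}$. The saving is larger relative to [1] than relative to the classical argument, which is already short and to which ours is dual: that argument estimates differences of the error along the root edges, whereas ours sends the residual through them.

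The lemma also gives more than (4.2). It involves only the nonroot residuals, each with its own weight, and it uses neither (A1) nor (A2). Its proof does not use the signs of the entries outside the root edges. Theorem 4.2 therefore holds for every symmetric positive definite, weakly diagonally dominant matrix satisfying (A1) and (A2), with any rooted aggregates satisfying (3.1).

### 5.2. Sharpness of the approximation constant

The following example is not needed for Theorem 4.2. It shows that discarding all edges outside the stars costs nothing in the worst-case approximation constant.

**Proposition 5.1.** *Let $s\ge3$, $\eta>1$, $\theta\in(0,1]$, and $0<\beta<\beta_*$. There are a matrix satisfying the hypotheses of Theorem 4.2 and a C/F splitting for which $\beta$ is not an approximation constant for CF-UAMG.*

*Proof.* We describe $A$ by its graph, with edge weights $-a_{ij}$. Join points $u_1,\dots,u_{s-1}$ pairwise with weight $1$. Join each $u_k$ to a new point $c_k$ with weight $\theta$, and attach $s-2$ leaves to each $c_k$ with weight $M>1$. Give $u_k$ the diagonal entry $\eta(s-2+\theta)$, and give all other rows sum zero. Then (A1) and (A2) hold. The matrix is irreducible and weakly diagonally dominant, strictly so in the rows $u_k$, and hence positive definite.

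Take the $c_k$ as C-points. By Case 1, the aggregate of $c_k$ consists of $c_k$, its leaves, and $u_k$. Let $z$ equal $0$ at the $u_k$ and $1$ elsewhere. Then $Az$ equals $-\theta$ at each $u_k$, $\theta$ at each $c_k$, and $0$ at the leaves. Thus $P^TAz=0$, so $Tz=z$. Since $\|z\|_A^2=(s-1)\theta$,

$$
\frac{\|ATz\|_{D^{-1}}^2}{\|Tz\|_A^2}=\frac1{\beta_*}+\frac{\theta}{\theta+(s-2)M}.
$$

For large $M$ this is less than $1/\beta$, so (4.2) fails. ∎

## 6. Conclusions

The two-grid theorem for CF-UAMG has been reproved under its original hypotheses and with its original constant. The proof solves the residual equation on the stars formed by the roots and their members, and compares that solution with the true error by expanding one square. For $s\ge3$ and $\eta>1$, no smaller approximation constant depending only on $s$, $\eta$, and $\theta$ is valid for all admissible matrices and splittings. As in [1], the result concerns two grids with an exact coarse solve.
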